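# An Exponential Sample Size Gap for $\ell_1$-Bounded Estimators of Ising Models above Width One, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—For Ising models of bounded width on $N$ spins, $\ell_1$ penalized likelihood has risk per spin of order $[(\log N)/n]^{1/2}$, so a large multiple of $\log N$ observations makes this risk small. We ask when the same can be achieved in polynomial time. For width at most one, standard methods achieve it. For every width above one, we prove that it is impossible for estimators returning an Ising model with coefficient $\ell_1$ norm $O(N)$, assuming one-way functions secure against polynomial-size circuits. Every such polynomial-time estimator has worst-case risk per spin bounded away from zero, even with $N^{1-\epsilon}$ observations. The lower bound holds for both the Bhattacharyya and the Kullback divergence.

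## I. INTRODUCTION

Barron and Luo [2] showed that the $\ell_1$ norm of the coefficients is a valid description-length penalty for log-densities. With $p$ bounded dictionary terms and $n$ observations, the resulting risk is of order $\|\theta^*\|_1[(\log p)/n]^{1/2}$. They also gave a greedy algorithm that comes within order $1/k$ of the optimum in $k$ steps. Each step, however, needs normalizing constants, which in high dimension are sums of exponentially many terms. This leaves open whether any feasible procedure has the logarithmic dependence on $p$ that motivates the penalty. We study the question for the dictionary of pairwise binary interactions.

Let $x\in\{\pm1\}^N$, put $x_0=1$, and write
$$f_\theta(x)=\sum_{0\le i<k\le N}\theta_{ik}x_ix_k,\qquad P_\theta(x)=e^{f_\theta(x)}/Z(\theta).$$
There are $p=N(N+1)/2$ terms. Row $i\ge1$ of $\theta$ has norm $\sum_{k\ne i}|\theta_{ik}|$, where $\theta_{ki}=\theta_{ik}$. The *width* is the largest row norm, and $\Theta_\beta$ is the set of $\theta$ of width at most $\beta$. On this set $\|\theta\|_1\le\beta N$.

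The data are $n$ independent draws from $P_{\theta^*}$ with $\theta^*\in\Theta_\beta$. Accuracy is measured by the Kullback divergence $D(\theta^*,\theta)=D(P_{\theta^*}\|P_\theta)$, which is the coding redundancy, or by the Bhattacharyya divergence used in [2],
$$d(\theta^*,\theta)=-2\log\sum_x\big(P_{\theta^*}(x)P_\theta(x)\big)^{1/2}\le D(\theta^*,\theta).$$
The estimate $\theta=0$ has $D\le N\log2$, so the first aim of estimation is a divergence small compared with $N$. The criterion of [2] is
$$\frac1n\log\frac1{P_\theta(\text{data})}+\lambda\|\theta\|_1,\qquad \lambda=\Big[\frac{2\log 2p}{n}\Big]^{1/2}.\tag{1}$$

The positive side combines known arguments [2], [11], [12]. It is proved in Section VI for completeness.

*Theorem 1.1:* For $\theta^*\in\Theta_\beta$, a minimizer $\hat\theta$ of (1) over $\Theta_\beta$ satisfies $ED(\theta^*,\hat\theta)\le4\beta N\lambda$. If $\beta\le1$, a randomized algorithm with running time polynomial in $N$ and $n$ returns $\hat\theta\in\Theta_\beta$ with $ED(\theta^*,\hat\theta)\le4\beta N\lambda+3/n$.

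Our main result concerns every larger width.

*Theorem 1.2:* Assume there are one-way functions secure against polynomial-size circuits. For every $\beta>1$ and $B<\infty$ there is $c_0>0$ with the following property. Let $\epsilon>0$ and $n=n(N)\le N^{1-\epsilon}$, and let $\hat\theta$ be any randomized polynomial-time estimator. Then there are targets $\theta^*=\theta^*_N\in\Theta_\beta$, without external field, for which
$$\Pr\big\{\|\hat\theta\|_1\le BN\ \text{ and }\ d(\theta^*,\hat\theta)\le c_0N\big\}\longrightarrow0\qquad(N\to\infty).$$

Thus, above width one, small risk per spin takes order $\log N$ observations with unlimited computation. Under the stated assumption, it takes more than $N^{1-\epsilon}$ for polynomial-time estimators of $\ell_1$ norm $O(N)$. These estimators include all those returning a model of bounded width, however large the bound. The norm restriction is also met, with probability tending to one, by unconstrained $\ell_1$ penalized likelihood with multiplier $3\lambda$ (Section VI).

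The theorem does not cover outputs of larger norm or outputs that are not Ising models, and the constant $c_0$ is very small. Nor do we identify the exact polynomial-time sample size. For zero-field models of bounded width, $N^2$ observations suffice up to logarithmic factors [9], [10].

The result contrasts with what is known about individual coefficients. At any fixed width, all couplings can be estimated to any fixed accuracy in polynomial time from $O(\log N)$ observations [19]; see also [5], [26]. Earlier hardness results restrict the estimator to sufficient statistics [6], [21], hide some spins [4], [20], or concern identity testing at width larger than order $\log N$ [3]. The closest is that of Risteski and Vuong [23], who show that generating new samples is cryptographically hard just beyond a spectral threshold, in models whose parameters are efficiently learnable. Here every spin is observed, the width is constant, and the estimator need only write down coefficients. Sample size gaps derived from one-way functions go back, in concept learning, to work such as [24].

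The idea of the proof is as follows. The target is a bounded-degree model plus a weak term of rank one. The bounded-degree part has two phases, one easy to sample and a heavier one that is hard to find. The rank-one term removes the heavier phase, yet is nearly invisible in the data. An accurate estimate must reproduce the bounded-degree part, so it too must remove the heavier phase. Doing so reveals information about a cryptographic secret.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\beta$, and $N$ is large.

## II. What a small divergence implies

We first show that an accurate estimate must have nearly the correct local fields. The variance identity used here is familiar from pseudolikelihood analysis [7], [9].

Let $\theta^*\in\Theta_\beta$, let $\theta$ be arbitrary, and put $\Delta=\theta-\theta^*$ and $d=d(\theta^*,\theta)$. Write $\Delta_i(x)=\sum_{k\ne i}\Delta_{ik}x_k$. Fix $w\ge2$ and a set $I$ of spins whose rows in $\Delta$ have norm at most $w$.

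The function $\psi(t)=\log Z(\theta^*+t\Delta)$ is convex, and
$$d=\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_0^1\min(t,1-t)\,\psi''(t)\,dt.$$
Hence some $t\in[1/(2w),1/w]$ has $\psi''(t)\le3w^2d$. Let $\tilde P=P_{\theta^*+t\Delta}$, with expectation $\tilde E$. Under $\tilde P$, the function $f_\Delta$ has mean $\psi'(t)$ and variance $\psi''(t)$. Moreover
$$D(\tilde P\|P_{\theta^*})=\int_0^ts\,\psi''(s)\,ds\le d.\tag{2}$$
The concave function $(1-s)\psi(0)+s\psi(1)-\psi(s)$ equals $d/2$ at $s=1/2$ and zero at $s=1$, so it is at most $d$ at $s=t$. Since $\psi(t)-\psi(0)\le t\psi'(t)$, it follows that
$$\log\frac{Z(\theta)}{Z(\theta^*)}\le\tilde Ef_\Delta+2wd.\tag{3}$$

For $i\in I$, row $i$ of $\theta^*+t\Delta$ has norm at most $\beta+1$. Let $h_i(x)$ be the corresponding local field. Given the other spins, $x_i$ has mean $\tanh h_i$ and variance $s_i=1-\tanh^2h_i\ge c$. For a function $G$, let $\partial_iG$ be half the difference between its values at $x_i=1$ and $x_i=-1$. The statistic
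$$U=\sum_{i\in I}\Delta_i\,(x_i-\tanh h_i)$$
has mean zero. Conditioning each summand on the other spins gives
$$\tilde E[UG]=\sum_{i\in I}\tilde E[\Delta_i\,s_i\,\partial_iG].\tag{4}$$

Put $R=\sum_{i\in I}\tilde E\Delta_i^2$. Taking $G=f_\Delta$ in (4) gives $\tilde E[Uf_\Delta]\ge cR$. For $i\in I$,
$$|\partial_iU|\le w+\sum_{k\in I,\,k\ne i}\big(2|\Delta_{ik}|+w|\theta^*_{ik}+t\Delta_{ik}|\big)\le(\beta+4)w,$$
so taking $G=U$ gives $\tilde EU^2\le Cw(NR)^{1/2}$. By the Cauchy–Schwarz inequality, $R^2\le Cw^3d\,(NR)^{1/2}$. Equivalently, $(NR)^{1/2}\le CwN(d/N)^{1/3}$.

For $k\in I$, conditioning on all spins but $x_k$ shows that $\tilde E\Delta_i^2\ge c\Delta_{ik}^2$. Therefore
$$\sum_{i\in I}\tilde E|\Delta_i|+\sum_{i\in I}\max_{k\in I}|\Delta_{ik}|\le CwN(d/N)^{1/3}.\tag{5}$$

*Lemma 2.1:* Let $\theta^*\in\Theta_\beta$, and suppose the rows of $\theta-\theta^*$ indexed by $I$ have norm at most $w$, where $w\ge2$. Then there is a law $\tilde P$ satisfying (2), (3) and (5).

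## III. A constraint system with a concealed solution

We use three published facts.

1. Under the assumption of Theorem 1.2, there is a polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform seed cannot be distinguished from uniform by polynomial-size circuits, except with negligible advantage [17]. By the usual hybrid argument, the same holds for polynomially many independent outputs.

2. There is an absolute positive fraction such that every NP language reduces in polynomial time to 3CNF formulas, with each variable in five clauses, as follows. Members give satisfiable formulas. For nonmembers, every assignment leaves at least that fraction of the clauses unsatisfied [1], [14].

3. On any square number of vertices there is an explicit 8-regular multigraph in which every set $S$ of at most half the vertices has at least $\eta|S|$ outgoing edges, with $\eta=2/5$. This follows from the eigenvalue bound $5\sqrt2$ for the Margulis–Gabber–Galil graphs [18]. We discard loops.

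Apply the second fact to the range of $G$. Take disjoint copies of the formula and add unused variables, so that every string $r\in\{0,1\}^{2\kappa}$ gives a formula $\varphi(r)$ on exactly $M$ variables. Here $M$ is a square, polynomially bounded in $\kappa$. The formula is satisfiable if $r$ is in the range of $G$. Otherwise every assignment leaves at least $\epsilon_0M$ clauses unsatisfied, where $\epsilon_0>0$ is absolute.

Let $A>2M$ be a square. The secret is a vector $y\in\{\pm1\}^A$, indexed by $j\in\mathbb Z_A$. The public data $r$ consist of two strings $r_{j,+1},r_{j,-1}$ for each $j$. Call $(r,y)$ *binding* if every $r_{j,y_j}$ is in the range of $G$ and no $r_{j,-y_j}$ is. This is a form of Naor's bit commitment [22].

There are $m=AM$ *sites* $a=(j,i)$, with $j\in\mathbb Z_A$ and $1\le i\le M$. Those with a given $j$ form *cell* $j$. Put
$$\pi(j,i)=(j+i,\,i),\qquad v_{(j,i)}=y_j\,y_{j+i}.$$
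The unordered pairs $\{j,j+i\}$ are distinct because $A>2M$. Hence, for $a\neq a'$, the product $v_av_{a'}$ is a nonconstant monomial in $y$.

Place an expander on each cell and a global expander on all the sites. Site $a$ carries a *marker* $u_a\in\{\pm1\}$ and eleven *logical bits*:

- a switch, which is on or off;
- a claim $b_a\in\{\pm1\}$;
- a truth value $z_a$;
- eight bits available for incident global edges, so that each global edge $e$ has a bit $g_e\in\{\pm1\}$ at one endpoint.

The constraints are the following.

- **(C1)** For each edge $aa'$ of a cell expander, $b_a=b_{a'}$.
- **(C2)** For each $j$, each sign $s$ and each clause of $\varphi(r_{j,s})$: if the sites of cell $j$ that index its variables all claim $s$, then their truth values satisfy it.
- **(C3)** For each global edge $e=aa'$, $g_e=b_a\,b_{\pi a}\,b_{a'}\,b_{\pi a'}$.
- **(C4)** For each global edge $e=aa'$, $u_au_{a'}=g_e$.

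The *scope* of a constraint is the set of sites it mentions. Join two sites when they share a scope, and let $\mathcal N(a)$ consist of $a$ and its neighbors. Then $|\mathcal N(a)|\le K$ for an absolute constant $K$.

A constraint is *violated* if its scope has both on and off sites, or if its scope is entirely on and its condition is false. Let $S$ be the set of on sites and $V$ the number of violated constraints. The global expander gives
$$V\ge\eta\min(|S|,\,m-|S|).\tag{6}$$

Now suppose $(r,y)$ is binding. Switch every site on. In cell $j$ claim $y_j$ and use a satisfying assignment of $\varphi(r_{j,y_j})$. Put $u=v$ and $g_{aa'}=v_av_{a'}$, and fix unused bits arbitrarily. This assignment has $V=0$; call it the *concealed solution*.

Conversely, consider any assignment with $|S|>m/2$. By (6), at most $V/\eta$ sites are off. So, disregarding switches, only $O(V)$ conditions are false.

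Suppose $F_j$ of the conditions (C1) and (C2) are false in cell $j$. At most $F_j/\eta$ sites disagree with the majority claim of that cell. If the majority claim is $-y_j$, each unsatisfied clause of $\varphi(r_{j,-y_j})$ either makes its condition false or meets a minority site. In that case $\epsilon_0M\le F_j+5F_j/\eta$. Whatever the majority, then, $O(F_j)$ sites of the cell claim $-y_j$.

It follows that on all but $O(V)$ global edges, (C3) and (C4) hold with correct claims. On these edges $u_av_a=u_{a'}v_{a'}$. By expansion, $u_av_a$ is constant outside $O(V)$ sites. All the implied constants are absolute.

*Lemma 3.1:* There is an absolute constant $C_1$ such that, if $(r,y)$ is binding, every assignment with $|S|>m/2$ satisfies $|\sum_av_au_a|\ge m-C_1V$.

## IV. Realization at every width above one

Fix an absolute constant $\tau\ge20$ so large that $\vartheta=16Ke^{1-\tau}\le1/(8K)$. Give an assignment the score
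$$\mathcal E=\tau|S|-\sigma V,\qquad\sigma=\tau\max(2/\eta,\,8C_1).$$
The score is zero when all sites are off and $\tau m$ at the concealed solution. By (6), it is at most $-\tau|S|$ when $|S|\le m/2$.

We realize the score with pairwise interactions. Two-phase gadgets as substitutes for spins come from hardness results for counting and sampling [25], [16]. The auxiliary variables are a decoration transformation in the sense of [15].

### A. The target

Put $\beta_1=(1+\beta)/2$, and let $\mu>0$ solve $\mu=\tanh\beta_1\mu$. A *unit* is a group of $L$ spins, with $L$ odd, in which each pair has coefficient $\beta_1/L$. Its *value* $\xi$ is the sum of its spins divided by $L\mu$.

Let $\nu$ be the law of independent units. Under $\nu$, the value $\xi$ is symmetric and $0<|\xi|\le1/\mu$. The Curie–Weiss law of large numbers says that $|\xi|\to1$ in probability as $L\to\infty$ [13]. An interaction $t\xi\xi'$ between two units adds only $|t|/(L\mu^2)$ to each affected row.

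Each site receives 23 *primary* units. One has value $\xi_a$, and its sign is the marker $u_a$. Each logical bit is the product of the signs of two other units. Then $\mathcal E$ is a sum of local terms of finitely many types, one for each site and one for each constraint. Each term is unchanged when all the signs it uses are reversed. It is therefore a constant plus a combination of monomials of even degree in those signs.

To produce a monomial in $k$ signs $\xi_1,\dots,\xi_k$, with $k$ even, add an *auxiliary* unit $\xi'_s$ for each $s\in\{\pm1\}^k$ having a prescribed product $\pm1$. Give it the interaction $t\,\xi'_s\sum_ls_l\xi_l$. If all values were exactly $\pm1$, averaging over the auxiliary units would contribute the log weight
$$\sum_s\log\cosh\Big(t\sum_ls_l\xi_l\Big)=a_0(t)\pm a_1(t)\prod_l\xi_l,$$
as the substitution $s_l\mapsto s_l\xi_l$ shows. Taylor expansion gives
$$a_1(t)=2^{k-1}\tanh^{(k-1)}(0)\,t^k+O(t^{k+2}),$$
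and the odd derivatives of $\tanh$ at zero do not vanish. By continuity and repetition, every real coefficient can be produced. Fix such gadgets once and for all, independently of $L$.

Let $\theta^0=\theta^0(r)$ consist of the coefficients within units and those of the gadgets. It uses at most $K_0m$ spins, where $K_0$ depends only on $L$. We take $K_0m\le N\le2K_0m$ and leave the remaining spins free.

The target $\theta^*=\theta^*(r,y)$ is defined by
$$f_{\theta^*}=f_{\theta^0}-\Phi_y+\text{constant},\qquad\Phi_y=\frac{8\tau}m\Big(\sum_av_a\xi_a\Big)^2.$$
The constant removes the squared spins and is $O(1)$. Both $\theta^0$ and $\theta^*$ have no external field and have width at most $\beta_1+O(1/(L\mu^2))$. This is at most $\beta$ for large $L$.

### B. The dilute phase

For finite $L$, averaging an auxiliary unit gives $\log E_\nu e^{t\xi}$ in place of $\log\cosh t$. This function is even, lies between zero and $|t|/\mu$, and tends to $\log\cosh t$ uniformly on bounded intervals.

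Call a site *regular* if all its units have $\big||\xi|-1\big|\le\epsilon_2$. Assign each local term to one site of its scope, and let $\rho_a$ be $\epsilon_1$ plus the errors in realizing the terms assigned to $a$. Under $\theta^0$, a configuration $\omega$ of the primary spins then has total weight
$$\Lambda\,\nu(\omega)\exp\Big\{\mathcal E(\omega)+\sum_a\rho_a(\omega)\Big\},\tag{7}$$
where $\Lambda$ does not depend on $\omega$.

The function $\rho_a$ depends only on the sites in $\mathcal N(a)$, is unchanged when all their spins are reversed, and is bounded uniformly in $L$. Given $\epsilon_1\in(0,1)$, small $\epsilon_2\le1/8$ and large $L$ make $0\le\rho_a\le2\epsilon_1$ whenever all sites of $\mathcal N(a)$ are regular. Consequently
$$q_a=e^{\rho_a}-1\{\text{all sites of }\mathcal N(a)\text{ are regular}\}$$
is nonnegative, and its $L_{K^2}(\nu)$ norm can be made arbitrarily small. Fix $\epsilon_1,\epsilon_2,L$, depending only on $\beta$, so that this norm is at most $e^{-\tau(K+16/\mu)}$, each site is regular with probability at least $1/2$, and the widths are at most $\beta$.

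The sites can be colored with $K^2$ colors so that those of one color have disjoint neighborhoods. Hölder's inequality then gives, for every set $F$ of sites,
$$E_\nu\prod_{a\in F}q_a\le e^{-\tau(K+16/\mu)|F|}.\tag{8}$$

In (7), drop $\Lambda$, write each $e^{\rho_a}$ as an indicator plus $q_a$, and expand the product. This gives nonnegative weights to pairs $(\omega,F)$, where $F$ is the set of sites at which $q_a$ is chosen. For the weight to be positive, every irregular site $a$ must have $\mathcal N(a)\subset F$.

Call the sites of $S\cup\bigcup_{a\in F}\mathcal N(a)$ *excited*. The others are off and regular, an event of probability $\nu_0\ge1/4$ per site. A *polymer* $\gamma$ is a connected component $T$ of excited sites, together with the restrictions of $\omega$ and $F$ to $T$. Its size is $|\gamma|=|T|$, and its weight is
$$w_\gamma=\nu_0^{-|T|}\,\nu(\omega_T)\,e^{\mathcal E_T}\prod_{a\in F\cap T}q_a,$$
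where $\mathcal E_T$ is the score with all other sites off. Two polymers are compatible if their supports are disjoint and not adjacent. After summing over unexcited sites, a compatible family has weight $\nu_0^m\prod w_\gamma$.

For a support $T$ with $|T|\le m/2$, there are at most $4^{|T|}$ choices of $S\cap T$ and $F\cap T$. Each has $|T|\le|S\cap T|+K|F\cap T|$. By (6) and (8), the polymers with this support have total weight at most $(16e^{-\tau})^{|T|}$. At most $(eK)^k$ connected sets of size $k$ contain a given site, so
$$\sum_{\gamma\ni a,\ |\gamma|=k}w_\gamma\le\vartheta^k\qquad(k\le m/2).\tag{9}$$

Let $Z_0$ be the total weight of pairs $(\omega,F)$ whose polymers all have size at most $m/2$. Then $4^{-m}\le Z_0\le e^m$. Let $Q$ be the normalized law on these pairs, with the other spins drawn from $P_{\theta^0}$ given $\omega$. It depends on $r$ but not on $y$. Define $Q_y$ to be proportional to $Qe^{-\Phi_y}$.

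Deleting polymers shows that, under $Q$, a given family is present with probability at most the product of its weights.

### C. Dependence on the secret

Call each polymer support, and each unexcited site, a *block*. Reversing all primary spins in one block preserves the weight. The blocks therefore have independent uniform orientations under $Q$. By (9), the block containing a given site has expected size at most 2. Cross terms between blocks vanish, and the Cauchy–Schwarz inequality within blocks gives
$$E_Q\Big(\sum_ah_a\xi_a\Big)^2\le\frac2{\mu^2}\sum_ah_a^2\tag{10}$$
for every vector $h$. By Jensen's inequality, $E_Qe^{-\Phi_y}\ge c$. In particular $Q_y\le CQ$.

Let $y'$ differ from $y$ in one coordinate. Then $v'$ differs from $v$ at $2M$ sites. The function $e^{-4\tau s^2}$ is Lipschitz, so (10) gives
$$E_Q\big(e^{-\Phi_y/2}-e^{-\Phi_{y'}/2}\big)^2\le CM/m=C/A.$$
Normalizing these two functions in $L_2(Q)$ shows that the squared Hellinger distance between $Q_y$ and $Q_{y'}$ is at most $C/A$. Hence
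$$\mathrm{TV}(Q_y^n,Q_{y'}^n)\le C(n/A)^{1/2}.\tag{11}$$

### D. Sampling

We use polymer dynamics of the kind studied in [8]. By (9), excluding polymers larger than $\lceil6\log_2N\rceil$ changes $Q$ by at most $N^{-5}$ in total variation. The remaining polymers form a list $\mathcal C$ that can be enumerated in polynomial time.

At each step choose $\gamma\in\mathcal C$ uniformly and remove it if present. Then insert it with probability $w_\gamma/(1+w_\gamma)$ if it is compatible with the others. This chain is reversible for the truncated law.

Run two copies with the same random choices, and measure their distance by the total size of the polymers on which they differ. An update of $\gamma'$ ends in disagreement with probability at most $w_{\gamma'}$, and only if $\gamma'$ is incompatible with another polymer on which the copies differ. By (9),
$$\sum_{\gamma'\text{ incompatible with }\gamma}w_{\gamma'}|\gamma'|\le K|\gamma|\sum_{k\ge1}k\vartheta^k\le|\gamma|/4.$$
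The expected distance thus contracts by a factor $1-3/(4|\mathcal C|)$ at each step, and the chain mixes in polynomial time.

Given the polymers, the unexcited sites are independent. Given $\omega$, so are the auxiliary units and free spins. We can therefore sample $Q$ to accuracy $O(N^{-5})$. To sample $Q_y$, accept a draw with probability $e^{-\Phi_y}$, allowing $N$ attempts. Under $Q$ the acceptance probability is at least $c$. This produces $n\le N$ draws with total variation error $O(N^{-3})$. Only finitely many real constants are involved, and a circuit can store them to $N$ bits.

### E. The target in the binding case

Assume from here to the end of the section that $(r,y)$ is binding. Consider sets $S,F$ that excite more than $m/2$ sites. We bound their weight, including the factor $e^{-\Phi_y}$, in three cases.

- If $|S|\le m/2$, then (6) and (8) give at most $e^{-\tau(|S|+K|F|)}\le e^{-\tau m/2}$.
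- If $|F|>\mu m/8$, then $\mathcal E\le\tau m$ and (8) give at most $e^{-\tau m}$.
- Otherwise $|S|>m/2$ and $\sum_a|\xi_a-u_a|\le m/8+|F|/\mu\le m/4$. If $V\ge m/(4C_1)$, then $\sigma V\ge2\tau m$. If not, Lemma 3.1 gives $|\sum_a v_a\xi_a|\ge m/2$, so $\Phi_y\ge2\tau m$. In both situations the weight is at most $e^{-\tau m}$.

The total is at most $4^me^{-\tau m/2}\le e^{-m}Z_0$. Thus $P_{\theta^*}$ is a mixture of $Q_y$ and a remainder of mass at most $Ce^{-m}$, and
$$\log Z(\theta^*)\le\log\Lambda+m+C.\tag{12}$$

We also need concentration of linear statistics. Let $\|h\|_\infty\le1$ and $\ell(\omega)=E_Q[h\cdot x\mid\omega]$. Hoeffding's inequality gives
$$E_Q[e^{sh\cdot x}\mid\omega]\le e^{s\ell(\omega)+Cs^2N}.$$
The function $\ell$ is odd and changes by at most $C$ when one site is altered. Reveal the block orientations one at a time. The resulting martingale has mean zero and increments bounded by $C|T|$. So averaging $e^{s\ell}$ over orientations gives at most $\prod_T\cosh(Cs|T|)$, a product over blocks.

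Unexcited sites contribute at most $e^{C^2s^2m/2}$ to this product. The expected contribution of the polymers is at most
$$\prod_\gamma\big[1+w_\gamma(\cosh(Cs|\gamma|)-1)\big]\le\exp\Big\{m\,C^2s^2\sum_{k\ge1}(e\vartheta)^k\Big\},$$
provided $0\le Cs\le1$. Finally, the remainder in $P_{\theta^*}$ contributes at most $Ce^{sN-m}$. We conclude that
$$\log E_{\theta^*}e^{sh\cdot x}\le Cs^2N+C\qquad(\|h\|_\infty\le1,\ 0\le s\le c).\tag{13}$$

### F. The concealed phase

Define a law $W$ as follows. Draw the primary spins from $\nu$, conditioned on all sites being regular and on their markers and logical bits being those of the concealed solution. Draw the other spins from $P_{\theta^0}$ given $\omega$.

The sites remain independent, and the conditioning event has probability at least $2^{-13}>e^{-10}$ at each site. On this event $\mathcal E=\tau m$ and every $\rho_a\ge0$. Writing $H$ for entropy, (7) and (12) give
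$$E_Wf_{\theta^0}+H(W)\ge\log\Lambda+(\tau-10)m\ge\log Z(\theta^*)+9m-C.\tag{14}$$

The *home* of a primary spin is its site. The home of an auxiliary spin is the scope of its term, and that of a free spin is empty. Two spins are *near* if their homes meet, and *far* otherwise. Each spin is near at most $C$ others. The vector $\theta^0$ is supported on near pairs. On these pairs $\theta^*-\theta^0$ has total $\ell_1$ norm at most $C$, coming from pairs within a marker unit. Far spins are independent under $W$.

It remains to find the means under $W$. The two units representing a logical bit have a joint law invariant under reversal. Their spins therefore have mean zero, as do free spins and the auxiliary spins of every term other than (C4).

A spin in marker unit $a$ has mean a fixed multiple of $v_a$. For a term (C4) on the edge $aa'$, the law of the primary units it uses is determined by $(v_a,v_{a'})$. Reversing all those units replaces this pair by $(-v_a,-v_{a'})$. The mean of each auxiliary spin of the term is thus an odd function of two signs, and such a function is linear.

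In every case the mean has the form
$$\bar x_i(y)=\sum_{a\in\text{home}(i)}\alpha_{ia}v_a,\qquad\sum_a|\alpha_{ia}|\le1.\tag{15}$$
The coefficients depend only on the role of spin $i$ in its gadget. In particular, (15) can be evaluated without knowing satisfying assignments. We use it as the definition of $\bar x_i(y)$ for arbitrary $(r,y)$.

We collect what will be needed.

*Lemma 4.1:* For every $\beta>1$ and every $(r,y)$, the target $\theta^*$ lies in $\Theta_\beta$ and (11) holds. A polynomial-size randomized circuit, given $(r,y)$, simulates $n\le N$ draws from $Q_y$ with total variation error $o(1)$. If $(r,y)$ is binding, then $\mathrm{TV}(P_{\theta^*},Q_y)\le Ce^{-m}$, inequalities (13) and (14) hold, and $E_Wx_ix_k=\bar x_i\bar x_k$ for far pairs.

## V. Risk of polynomial-time estimators

We now prove Theorem 1.2. First we construct an efficiently computable statistic $\Gamma(\theta,y)$ that is very negative for every accurate $\theta$. We then show that it is nearly zero at the output of a polynomial-time estimator.

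### A. Accurate estimates depend on the secret

Take $B$ to be a positive integer. Let $\delta\in(0,1)$ be a small rational, to be chosen depending only on $\beta$. Define
$$w_1=\lceil2B/\delta\rceil,\qquad w_{l+1}=\lceil2B(w_l+\beta)^2/\delta^2\rceil.$$
Suppose $\|\theta\|_1\le BN$, so that its row norms sum to at most $2BN$. For some $l\le\lceil2B/\delta\rceil$, the rows with norms in $(w_l,w_{l+1}]$ have total norm at most $\delta N$. Take the first such $l$.

Let $I$ index the rows of norm at most $w_l$, let $J$ index those of norm above $w_{l+1}$, and put $w=w_l+\beta$. Then
$$|I^c|\le\delta N,\qquad|J|\le\delta^2N/w^2.$$
Define
$$\Gamma(\theta,y)=\sum_{i<k\text{ in }I,\ \text{far}}\theta_{ik}\,\bar x_i(y)\,\bar x_k(y),$$
and set $\Gamma=0$ when $\|\theta\|_1>BN$. Always $|\Gamma|\le BN$.

Suppose that $(r,y)$ is binding, $\|\theta\|_1\le BN$, and $d=d(\theta^*,\theta)\le c_0N$. Since $w$ has finitely many possible values, we can choose $c_0$ so that $wd$, $w^2d/\delta$ and $wN(d/N)^{1/3}$ are all at most $\delta N$. Apply Lemma 2.1 to this $I$ and $w$. In the following displays, the constants do not depend on $B$ or $\delta$.

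Let $f^J$ be the sum of the terms of $f_\Delta$ with both indices in $J\cup\{0\}$, and let
$$Y=\sum_{i\in I}x_i\sum_{k\in J\cup\{0\}}\Delta_{ik}x_k.$$
The terms of $\Delta$ touching a spin outside $I\cup J$ have total norm at most $(1+\beta)\delta N$. Thus, uniformly in $x$,
$$f_\Delta=f^J+\tfrac12Y+\tfrac12\sum_{i\in I}x_i\Delta_i+O(\delta N).$$

For each of the $2^{|J|}$ values of $x_J$, the function $Y/w$ is linear with coefficients bounded by one. Apply (13) with $s=\delta/w$ and sum over these values. The variational inequality for Kullback divergence, together with (2), gives
$$\tilde EY\le\frac ws\big(d+|J|+Cs^2N+C\big)\le C\delta N.$$
By (3) and (5),
$$\log\frac{Z(\theta)}{Z(\theta^*)}\le\tilde Ef^J+C\delta N.\tag{16}$$

For a lower bound, draw $x$ from $W$ and multiply it by a uniform sign. Then replace $x_J$ by an independent draw from its marginal under $\tilde P$. Call the resulting law $W'$. It satisfies
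$$H(W')\ge H(W)-|J|,\qquad E_{W'}f_{\theta^0}\ge E_Wf_{\theta^0}-2\beta|J|,$$
$$E_{W'}Y=0,\qquad E_{W'}f^J=\tilde Ef^J.$$

Both $\theta^0$ and $\theta^*$ have norm at most $\beta\delta N$ on terms touching $I^c$, and neither has an external field. Hence
$$f_\theta=f_{\theta^0}+\sum_{i<k\text{ in }I}(\theta_{ik}-\theta^0_{ik})x_ix_k+f^J+Y+O(\delta N).$$
The sum over pairs in $I$ has the same expectation under $W'$ as under $W$. Its far pairs contribute exactly $\Gamma(\theta,y)$. Its near pairs contribute at most $C\delta N$ in absolute value, by (5) and the bound on the number of near partners. Using $\log Z(\theta)\ge E_{W'}f_\theta+H(W')$ and (14), we obtain
$$\log\frac{Z(\theta)}{Z(\theta^*)}\ge9m+\Gamma(\theta,y)+\tilde Ef^J-C\delta N.\tag{17}$$

Comparison of (16) and (17) gives $\Gamma\le-9m+C\delta N$. Since $N\le2K_0m$, a small enough $\delta$ yields the following.

*Lemma 5.1:* There is $c_0=c_0(\beta,B)>0$ such that, for large $N$ and binding $(r,y)$, the conditions $\|\theta\|_1\le BN$ and $d(\theta^*,\theta)\le c_0N$ imply $\Gamma(\theta,y)\le-m$.

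### B. Polynomial-time estimates do not

We may assume $\epsilon\le1/2$. Put $\kappa=\lceil N^\alpha\rceil$, with $\alpha>0$ so small that $M\le N^{\epsilon/2}$. Let $A$ be the largest square with $K_0AM\le N$. For large $N$ we have $A>2M$ and $N\le2K_0m$. Moreover $n/A\to0$ and $A2^{-\kappa}\to0$.

Consider two experiments. In each, $y$ is uniform, the data are drawn from $Q_y^n$, and $\Gamma$ denotes $\Gamma(\hat\theta,y)$.

- In the *real* experiment, each $r_{j,y_j}$ is an independent output of $G$, and the other strings are independent and uniform.
- In the *ideal* experiment, all strings are uniform and independent of $y$ and of each other.

Take the ideal experiment first, and let $C'$ denote constants depending on $\beta$ and $B$. Expand $\Gamma$ using (15). Far spins have disjoint homes, so every term contains a product $v_av_{a'}$ with $a\ne a'$. This is a nonconstant monomial in $y$. Assign the term to the first coordinate $j$ in that monomial. We obtain $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j(\theta,y)$ is odd in $y_j$ for fixed $\theta$.

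At most $CM$ of the means $\bar x_i$ involve $y_j$, and the rows in $I$ have norm at most $C'$. So $|\Gamma_j|\le C'M$. Likewise, if $\bar\Gamma_j(\theta,y)$ is the average of $\Gamma(\theta,y)$ over the two values of $y_j$, then $|\Gamma-\bar\Gamma_j|\le C'M$.

The product $\Gamma_j\bar\Gamma_j$ is odd in $y_j$ and bounded by $C'MN$. Condition on $r$ and on the other coordinates of $y$. By (11), the laws of $\hat\theta$ for the two values of $y_j$ differ by at most $C(n/A)^{1/2}$ in total variation. Therefore
$$|E\,\Gamma_j\bar\Gamma_j|\le C'MN(n/A)^{1/2}.$$
Summing over $j$,
$$E_{\rm ideal}\,\Gamma^2=\sum_jE\,\Gamma_j\Gamma\le C'N^2\big[(n/A)^{1/2}+1/A\big]=o(N^2).$$

Now consider the circuit that receives $(r,y)$, simulates the data by Lemma 4.1, runs the estimator, and accepts with probability $\Gamma^2/(BN)^2$, up to rounding. Its size is polynomial in $N$, hence in $\kappa$. If its acceptance probabilities in the two experiments differed by a constant for infinitely many $N$, it would distinguish $A$ outputs of $G$ from uniform strings. Indeed, one would draw $y$, place the challenge strings at the positions $r_{j,y_j}$, and draw the other strings uniformly. It follows that
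$$E_{\rm real}\,\Gamma^2=o(N^2),\qquad\text{so}\qquad\Pr\nolimits_{\rm real}\{\Gamma\le-m\}\to0.$$

In the real experiment, $(r,y)$ is binding except with probability at most $A2^{-\kappa}$. When it is binding, replacing $Q_y^n$ by $P_{\theta^*}^n$ changes probabilities by at most $Cne^{-m}$. By Lemma 5.1, the probability in Theorem 1.2 tends to zero on average over $(r,y)$. For each $N$, choose a pair for which it is no larger than the average. This completes the proof of Theorem 1.2.

The proof is unchanged if the estimator is also given $r$, and hence the entire bounded-degree part $\theta^0$ of the target.

## VI. GREEDY COMPUTATION FOR WIDTH AT MOST ONE

It remains to prove Theorem 1.1. Let $\zeta$ be the largest absolute difference between the sample mean and the true mean of a dictionary term. Hoeffding's inequality gives $\Pr\{\zeta>s\}\le2pe^{-ns^2/2}$. Hence $E(\zeta-\lambda)_+\le1/(n\lambda)\le\lambda$.

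If $\hat\theta\in\Theta_\beta$ is within $e$ of the minimum of (1), comparison with $\theta^*$ gives, as in [12],
$$D(\theta^*,\hat\theta)\le\lambda(\|\theta^*\|_1-\|\hat\theta\|_1)+\zeta(\|\theta^*\|_1+\|\hat\theta\|_1)+e.\tag{18}$$
The right side is at most $2\beta N[\lambda+(\zeta-\lambda)_+]+e$. Taking expectations gives $ED\le4\beta N\lambda+Ee$, which proves the first assertion.

Inequality (18) also holds for the unconstrained minimizer, with $e=0$ and any multiplier in place of $\lambda$. With multiplier $3\lambda$, it gives $\|\hat\theta\|_1\le3\beta N$ on the event $\zeta\le3\lambda/2$, whose probability tends to one. This is the norm bound mentioned in the introduction.

Now let $\beta\le1$ and $\beta'=\beta(1-1/(2Nn))$. Shrinking a member of $\Theta_\beta$ into $\Theta_{\beta'}$ increases (1) by at most $1/n$. On $\Theta_{\beta'}$, coupled single-site Gibbs updates contract expected Hamming distance by a factor $1-(1-\beta')/N$. Polynomially many updates and independent runs therefore estimate the gradient of the log-likelihood term in (1) with expected maximum error at most $1/(4Nn)$.

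Use a constrained version of the relaxed greedy step of [2]. Start at $\theta_0=0$. Given the estimated gradient $\hat g$ at $\theta_{k-1}$, let $\theta'$ minimize $\hat g\cdot\theta'+\lambda\|\theta'\|_1$ over $\Theta_{\beta'}$, which is a linear program. Put
$$\theta_k=(1-\alpha)\theta_{k-1}+\alpha\theta',\qquad\alpha=1/(4N^2n).$$
The set $\Theta_{\beta'}$ has $\ell_1$ diameter at most $2N$, so the second derivative of $\log Z$ along a segment in it is at most $4N^2$. By convexity, the excess $e_k$ of the criterion over its minimum on $\Theta_{\beta'}$ satisfies
$$Ee_k\le(1-\alpha)Ee_{k-1}+\frac{\alpha}{2n}+2\alpha^2N^2,\qquad e_0\le2N.$$
After $\lceil\alpha^{-1}\log(2Nn)\rceil$ steps, $Ee_k\le2/n$. Including the shrinkage, $Ee\le3/n$ in (18). This proves Theorem 1.1.
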